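# When data-driven stabilization implies input-to-state stability with respect to measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a polynomial input-affine system known through noisy, full-rank input/state data. Chen, Bisoffi and De Persis gave a sufficient condition for input-to-state stability (ISS) with respect to measurement errors, namely a bilinear sum-of-squares (SOS) program in the state and the error. We give necessary and sufficient conditions for polynomial controllers that meet a span condition. The latter holds, for instance, if the library contains all monomials up to an odd degree that the control term does not exceed. Such a controller globally stabilizes each system in a neighborhood of the data-consistent set if and only if it achieves exponential ISS with linear gain on a neighborhood of that set. Both properties are equivalent to an SOS program that does not contain the error, and no common Lyapunov function is needed. Neither the span condition nor the neighborhood can be omitted. For arbitrary libraries, we weaken the earlier condition to one that still suffices in the interior of its uncertainty set, and we give a sufficient convex design.

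## I. Introduction

A controller acts on a measured state, so one needs bounded errors in the measurement to have a bounded effect on the closed loop. Input-to-state stability (ISS) [3], [4] with respect to the measurement error expresses this requirement. It is also a standard hypothesis in event-triggered control, where sampling causes the error [5]. In general it is stronger than global asymptotic stability (GAS): Freeman [6] found a globally stabilizable system that no continuous static feedback makes robust to small sensor errors.

Chen, Bisoffi and De Persis [1] enforced this property for polynomial systems known through noisy data. Their condition is a sum-of-squares (SOS) program in the state and the error. It is only sufficient, it is bilinear, and it needs one polynomial Lyapunov function for an entire ellipsoid enclosing the data-consistent systems.

This work starts from the observation that a controller designed from noisy data already has to tolerate an open set of coefficients. We show when that robustness turns into robustness to measurement errors.

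1. Under a span condition on library and controller, GAS of each system near the data-consistent set is *equivalent* to exponential ISS with linear gain near that set. For full-rank data, both are equivalent to an error-free SOS program (Theorem 1, the main result).
2. For arbitrary libraries, the program of [1] implies an error-free Lyapunov inequality and a data-independent growth condition. These two alone give the conclusion of [1] on compact subsets of the interior of the ellipsoid (Theorem 2).
3. For arbitrary libraries, feasibility of a convex program yields a controller and a Lyapunov function that achieve exponential ISS on the whole data-consistent set (Theorem 3).

The results have limitations. The program in Theorem 1 is convex only once the controller is fixed, and we give no bound on its degree. The program in Theorem 3 is only sufficient. As in [1], the data include noisy samples of the state derivative.

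The closest work is [1], together with its sequel [2], whose convex programs address actuator and process disturbances. Data-based designs for GAS of polynomial systems are in [7], [8], [9]. The event-triggered schemes of [10] avoid ISS and give regional guarantees from noise-free data. On the model-based side, Andrieu, Praly and Astolfi [11] obtain ISS by *assuming* that a vector field and its homogeneous approximations at zero and at infinity are GAS. Our main step is to *derive* stability at infinity from GAS of nearby systems. It uses the idea, which we take from Ashwin, Buescu and Stewart [12], of detecting transverse behavior near an invariant submanifold through Pesin theory. Our certificate is an auxiliary function of the kind used to bound time averages [13]. It yields a nonpolynomial Lyapunov function, as is natural, since stable homogeneous polynomial fields admit rational Lyapunov functions [14] but need not admit polynomial ones [15].

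*Structure.* Section II collects tools and definitions, and Section III states the problem. Section IV contains the results and their proofs. Section V compares them with [1] on examples and shows why their hypotheses are needed.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum norm, and $\mathbb S^{n-1}$ for the unit sphere of $\mathbb R^n$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A polynomial matrix is SOS if it equals $Q^\top Q$ for a polynomial matrix $Q$. A system is called GAS if its origin is.

### B. Auxiliary results

**Lemma 1.** Given $n,q,d$, there is $C>0$ with the following property. If $\lambda:\mathbb R^n\to\mathbb R$ and $\Psi:\mathbb R^n\to\mathbb R^q$ are polynomials of degree at most $d$ and $c\in\mathbb R^q$ is any coefficient of $\Psi$, then
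$$|\lambda(0)|\,|c|\le C\max_{|v|\le1}|\lambda(v)\Psi(v)|.$$

*Proof.* By homogeneity, we may assume that the largest coefficient of each polynomial has norm one. Such pairs form a compact set. On it the maximum is continuous, and it is positive because a product of nonzero polynomials is nonzero. ∎

We use two published results. The first combines the multiplicative ergodic theorem and the stable manifold theorem.

**Fact 1** ([16], [17]). Let $f$ be a smooth diffeomorphism of a compact Riemannian manifold without boundary, and let $\mu$ be an $f$-invariant Borel probability measure. For $\mu$-almost every $\xi$:

- The tangent space at $\xi$ is a direct sum of subspaces $E_i$, and there are numbers $\chi_i$ with $\lim_{j\to\pm\infty}j^{-1}\log|Df^j(\xi)v|=\chi_i$ for all $v\in E_i\setminus\{0\}$.
- There is a $C^1$ embedded disk centered at $\xi$, tangent there to $\bigoplus_{\chi_i<0}E_i$, whose points $\xi'$ satisfy $\operatorname{dist}(f^j(\xi'),f^j(\xi))\to0$ as $j\to+\infty$.

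**Fact 2** ([18]). Given polynomials $g_1,\dots,g_l$, let $\mathcal Q$ be the set of polynomials $\sigma_0+\sum_i\sigma_ig_i$ with all $\sigma_i$ SOS. Suppose that $\{g\ge0\}$ is compact for some $g\in\mathcal Q$. Then $\mathcal Q$ contains every polynomial that is positive on $\{g_1\ge0,\dots,g_l\ge0\}$.

### C. ISS with respect to the measurement error

Consider a closed loop $\dot x=F_\Theta(x,e)$ with a constant parameter $\Theta$ and a measurable, essentially bounded measurement error $e$. We work with the following strong form of ISS.

**Definition 1.** The closed loop is *exponentially ISS with linear gain (eISS) on a set $\mathcal S$* if there are $\kappa_1,\kappa_2,\gamma>0$ such that, for all $\Theta\in\mathcal S$ and all $e(\cdot)$, every solution exists for $t\ge0$ and satisfies
$$|x(t)|\le\max\{\kappa_1\exp(-\kappa_2t)\,|x(0)|,\ \gamma\|e\|_\infty\}.$$

## III. Data-based problem formulation

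We adopt the setting of [1].

**Assumption 1.** The plant, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, is
$$\dot x=\Theta_\star\Phi(x,u),\qquad \Phi(x,u):=\begin{bmatrix}Z(x)\\W(x)u\end{bmatrix}.$$
The matrix $\Theta_\star=[A_\star\ B_\star]$ is unknown. The nonzero entries of the library $(Z,W)$ are known monomials, and $Z(0)=0$.

We call the library *complete* if $Z$ lists all monomials of degrees $1,\dots,p_Z$ and $W=z_W\otimes I_m$, where $z_W$ lists all monomials of degrees $0,\dots,p_W$.

The data are triples $(x^i,u^i,\dot x^i)$, $i=0,\dots,T-1$. They satisfy $\dot x^i=\Theta_\star\Phi_i+d^i$, where $\Phi_i:=\Phi(x^i,u^i)$ and $d^i$ is unknown noise.

**Assumption 2.** For a known $\delta>0$, $|d^i|^2\le\delta$ for all $i$. The matrix $[\Phi_0\ \cdots\ \Phi_{T-1}]$ has full row rank.

The data-consistent set
$$\mathcal I(\delta):=\{\Theta:\ |\dot x^i-\Theta\Phi_i|^2\le\delta,\ i=0,\dots,T-1\}$$
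is then compact and contains $\Theta_\star$.

Unless stated otherwise, a controller is a polynomial vector $k$ with $k(0)=0$. Set
$$\Psi(x,e):=\Phi(x,k(x+e)),\qquad \varphi(x):=\Psi(x,0).$$
The closed loops with and without error are
$$\dot x=\Theta\Psi(x,e),\tag{1}$$
$$\dot x=\Theta\varphi(x).\tag{2}$$
The goal in [1] is to find $k$, $V$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ such that, for all $x$, $e$ and $\Theta\in\mathcal I(\delta)$,
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\tag{3a}$$
$$\nabla V(x)^\top\Theta\Psi(x,e)\le-\alpha_3(|x|)+\alpha_4(|e|).\tag{3b}$$
These inequalities imply ISS [4].

To this end, [1] encloses $\mathcal I(\delta)$ in an ellipsoid $\bar{\mathcal I}=\{\bar\Theta+\Upsilon E:\|\Upsilon\|\le1\}$ with $E\succ0$. Its Theorem 1 asks for polynomial $k$, $V$, $\alpha_i$ and a polynomial multiplier $\lambda(x,e)>0$. It requires SOS certificates of (3a) and of a matrix inequality whose Schur complement is
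$$\alpha_3(|x|)-\alpha_4(|e|)+\nabla V^\top\bar\Theta\Psi+\frac\lambda2|E\Psi|^2+\frac{|\nabla V|^2}{2\lambda}\le0\quad\forall x,e,\tag{4}$$
and it concludes that (3) holds on $\bar{\mathcal I}$.

**Problem 1.** Characterize, by conditions that do not contain $e$, the controllers that make (1) ISS robustly around $\mathcal I(\delta)$, and design such controllers by convex optimization.

## IV. Main result: obtaining ISS from stabilization

### A. Necessary and sufficient conditions

Let $p$ be the degree of $\Psi$ in $(x,e)$. Write $\varphi=\varphi_1+\dots+\varphi_p$, with $\varphi_j$ homogeneous of degree $j$.

**Assumption 3** (span condition). There are matrices $U_0$ and $U_\infty$ such that $U_0\varphi_1(x)=x$ and $U_\infty\varphi_p(x)=|x|^{p-1}x$ for all $x$.

**Remark 1.** Assumption 3 is checked by linear algebra and does not involve the data. It forces $p$ to be odd. For a complete library with $p_Z$ odd, it holds for *every* controller with $p_W+\deg k\le p_Z$. It also holds for the incomplete library and the controller used in [1], see Section V-A.

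For $x\ne0$, let $r=|x|$, $s=r/(1+r)$ and $\omega=x/r$. Define the polynomials
$$G(s,\omega,\Theta):=\Theta\sum_{j=1}^ps^{j-1}(1-s)^{p-j}\varphi_j(\omega),\qquad a:=\omega^\top G.$$
Then $\Theta\varphi(x)=r(1+r)^{p-1}G$. In the time $\tau$ given by $d\tau=(1+r)^{p-1}dt$, system (2) yields $(\log r)'=a$ and
$$s'=s(1-s)a,\qquad\omega'=G-a\omega,\qquad\Theta'=0.\tag{5}$$
For each $\Theta$, this polynomial system leaves invariant the compact set $\mathcal M:=[0,1]\times\mathbb S^{n-1}$ and its faces $s=0$ and $s=1$. The faces represent the origin and infinity. We write $\mathcal Lw$ for the derivative of a function $w(s,\omega,\Theta)$ along (5).

**Theorem 1** (robust GAS is equivalent to robust ISS). Let Assumptions 1 and 3 hold, and let $\mathcal S$ be a nonempty compact set of parameters. The following are equivalent.

(a) System (2) is GAS for each $\Theta$ in some neighborhood of $\mathcal S$.

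(b) Some polynomial $w(s,\omega,\Theta)$ satisfies $a+\mathcal Lw<0$ on $\mathcal M\times\mathcal S$.

(c) System (1) is eISS on some neighborhood of $\mathcal S$.

When they hold, $V_\Theta(x):=|x|^2\exp(2w(s,\omega,\Theta))$, with $V_\Theta(0):=0$, is $C^1$ and satisfies (3) for each $\Theta\in\mathcal S$. Here $\alpha_1,\alpha_2$ are multiples of $r^2$ and $\alpha_3,\alpha_4$ are multiples of $r^2+r^{p+1}$, all independent of $\Theta$.

Suppose also that Assumption 2 holds and $\mathcal S=\mathcal I(\delta)$. Then the neighborhoods can be taken as $\mathcal I(\delta')$ with $\delta'>\delta$, and (a)–(c) are equivalent to:

(d) There are $c>0$, polynomials $w,h$ and SOS polynomials $\sigma,\tilde\sigma,\sigma_i$ in $(s,\omega,\Theta)$ such that
$$-c-a-\mathcal Lw=\sigma+\tilde\sigma\,s(1-s)+h\,(1-|\omega|^2)+\sum_{i=0}^{T-1}\sigma_i\big(\delta-|\dot x^i-\Theta\Phi_i|^2\big).\tag{6}$$

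**Corollary 1.** Let Assumptions 1 and 3 hold.

(i) Let Assumption 2 hold, and let (2) be GAS for each $\Theta\in\mathcal I(\delta)$. Then (1) is eISS on every compact subset of the interior of $\mathcal I(\delta)$. In particular, the actual closed loop is eISS if $|d^i|^2<\delta$ for all $i$.

(ii) The parameters $\Theta$ for which (2) is GAS and (1) is not eISS form a set of Lebesgue measure zero.

We comment on these statements before proving them. Condition (a) concerns each system separately and involves no error, no Lyapunov function and no decay rate. So any method that certifies GAS on $\mathcal I(\delta)$, with a controller satisfying Assumption 3, has also achieved ISS in the interior of that set.

Program (6) uses the exact data-consistent set. For fixed $k$ and fixed degrees it is a semidefinite program, and a solution gives an ISS gain through Lemma 2. That lemma also shows that $V_\Theta$ decreases whenever $|e|\le\eta|x|$, with $\eta$ independent of $\Theta$. This is a triggering condition of the type used in [5].

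### B. Proof of the main result

The first lemma is a standard domination argument, cf. [11].

**Lemma 2.** Let $\Psi$ have degree at most $p$, and let $\mathcal S$ be compact. Suppose there are $c_1,\dots,c_4>0$ and, for each $\Theta\in\mathcal S$, a $C^1$ function $V_\Theta$ with
$$\begin{gathered}c_1|x|^2\le V_\Theta\le c_2|x|^2,\qquad|\nabla V_\Theta|\le c_3|x|,\\ \nabla V_\Theta^\top\Theta\varphi\le-2c_4|x|^2(1+|x|)^{p-1}.\end{gathered}\tag{7}$$
Then (1) is eISS on $\mathcal S$, and $V_\Theta$ satisfies (3) with comparison functions of the form stated in Theorem 1.

*Proof.* By the mean value theorem, there is $L>0$ such that
$$|\Theta(\Psi(x,e)-\varphi(x))|\le L|e|(1+|x|+|e|)^{p-1}\quad\text{for }\Theta\in\mathcal S.$$
Let $\eta:=\min\{1,c_4/(2^{p-1}c_3L)\}$. The term $\nabla V_\Theta^\top\Theta(\Psi-\varphi)$ is at most $c_4|x|^2(1+|x|)^{p-1}$ if $|e|\le\eta|x|$. Otherwise it is at most $c_5(|e|^2+|e|^{p+1})$ for a constant $c_5>0$. Since $2(1+r)^{p-1}\ge1+r^{p-1}$, inequality (3b) follows.

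Along a solution, $V_\Theta\ge c_2\|e\|_\infty^2/\eta^2$ implies $\|e\|_\infty\le\eta|x|$, so $\dot V_\Theta\le-(c_4/c_2)V_\Theta$ at almost all such times. Hence the solution exists for all $t\ge0$ and
$$|x(t)|\le\sqrt{c_2/c_1}\,\max\{\exp(-c_4t/(2c_2))\,|x(0)|,\ \|e\|_\infty/\eta\}.\qquad∎$$

Let $\psi_\tau$ be the flow of (5), and set $\ell_\tau(\xi):=\int_0^\tau a(\psi_t(\xi))\,dt$. We use two growth rates. The first, $\Lambda_0(\Theta)$, is the largest real part of an eigenvalue of the linear map $x\mapsto\Theta\varphi_1(x)$. The second is
$$\Lambda_\infty(\Theta):=\inf_{\tau>0}\ \max_{|\omega|=1}\ \frac{\ell_\tau(1,\omega,\Theta)}{\tau}.$$

The next lemma is the key step. An orbit on the face $s=1$ is not a solution of (2), and it may be unstable within that face. We need an actual solution that follows such an orbit forever.

**Lemma 3.** If (2) is GAS, then $\Lambda_0(\Theta)\le0$ and $\Lambda_\infty(\Theta)\le0$.

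*Proof.* The first inequality is Lyapunov's indirect method. For the second, fix $\Theta$ with $\Lambda_\infty(\Theta)>0$. We construct an unbounded forward solution of (2).

*An invariant measure.* For each $\tau>0$, choose $\xi_\tau$ on the face $s=1$ with $\ell_\tau(\xi_\tau)\ge\tau\Lambda_\infty$. The normalized occupation measures of the arcs $\{\psi_t(\xi_\tau):0\le t\le\tau\}$ have a weak limit point $\mu$ as $\tau\to\infty$. This probability measure is flow-invariant and supported on the face, and $\int a\,d\mu\ge\Lambda_\infty>0$.

*A manifold without boundary.* Regard (5) as a vector field on $\mathbb R\times\mathbb S^{n-1}$. Multiply it by a smooth function of $s$ that equals $1$ on $[-1,2]$ and vanishes outside $(-2,3)$. Identify $s=-3$ with $s=4$, and use the product metric. The time-one map $f$ is a smooth diffeomorphism of a compact manifold without boundary. It preserves $\mu$ and agrees with $\psi_1$ near $\mathcal M$.

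*A stable direction transverse to the face.* Apply Birkhoff's theorem to $\ell_1$, for both $f$ and $f^{-1}$. For $\mu$-almost every $\xi$, the quotient $\ell_j(\xi)/j$ has the same limit $\bar a(\xi)$ as $j\to+\infty$ and as $j\to-\infty$. Moreover, $\int\bar a\,d\mu=\int a\,d\mu>0$. So we can choose $\xi$ on the face such that $\bar a(\xi)>0$ and Fact 1 applies.

Some subspace $E_i$ at $\xi$ contains a vector $v$ whose $s$-component $v_s$ is nonzero. On the face, the linearization of $s'=s(1-s)a$ is $v_s'=-av_s$. Therefore
$$|Df^j(\xi)v|\ge\exp(-\ell_j(\xi))\,|v_s|\quad\text{for every integer }j.$$
Take logarithms, divide by $j<0$ and let $j\to-\infty$. This gives $\chi_i\le-\bar a(\xi)<0$.

*An escaping solution.* The vector $v$ is thus tangent to the disk of Fact 1. Since $v_s\ne0$, the disk contains a point $\xi'$ with $0<s<1$. The orbit of $\xi'$ stays in $\{0<s<1\}$, so it is a reparametrized solution of (2). The $s$-coordinate of $f^j(\xi')$ tends to $1$, so this solution is unbounded in forward time. ∎

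**Lemma 4.** Let $\mathcal S$ be compact. Suppose that, for each $\Theta\in\mathcal S$, (2) is GAS, $\Lambda_0(\Theta)<0$ and $\Lambda_\infty(\Theta)<0$. Then (b) holds.

*Proof.* Let $\mathcal K:=\mathcal M\times\mathcal S$. Every $\xi\in\mathcal K$ has a time $\tau>0$ with $\ell_\tau(\xi)<0$:

- If $0<s<1$, then $\ell_\tau=\log(r(\tau)/r(0))\to-\infty$ by GAS.
- If $s=0$, then $\ell_\tau=\log|\exp(J\tau)\omega|\to-\infty$, where $J$ is the Hurwitz matrix of $x\mapsto\Theta\varphi_1(x)$.
- If $s=1$, the claim follows from $\Lambda_\infty(\Theta)<0$.

By compactness, there are $b>0$ and finitely many times $\tau_i\in(0,\bar\tau]$ with $\min_i\ell_{\tau_i}\le-b$ on $\mathcal K$. Cut an orbit into consecutive arcs, each contributing at most $-b$, and a remainder of duration at most $\bar\tau$. This gives
$$\ell_\tau\le-b(\tau/\bar\tau-1)+\bar\tau\max_{\mathcal K}|a|\quad\text{on }\mathcal K.$$
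Hence $\ell_{\tau_*}<0$ on $\mathcal K$ for some $\tau_*>0$. Define
$$w_0(\xi):=\int_0^{\tau_*}(1-t/\tau_*)\,a(\psi_t(\xi))\,dt.$$
Since $\mathcal K$ is compact and invariant, $w_0$ is defined and smooth on a neighborhood of $\mathcal K$ in the ambient Euclidean space. Integration by parts gives
$$a+\mathcal Lw_0=\ell_{\tau_*}/\tau_*<0\quad\text{on }\mathcal K.$$
Polynomials approximate $w_0$ together with its gradient uniformly on $\mathcal K$. A close enough approximation satisfies (b). ∎

*Proof of Theorem 1.* **(a)⇒(b).** Replace $\Theta$ by $\Theta+\varepsilon U_\infty$. On the face $s=1$, this adds $\varepsilon\omega$ to $G$ and $\varepsilon$ to $a$. It leaves $G-a\omega$, and hence the flow on the face, unchanged. Similarly, replacing $\Theta$ by $\Theta+\varepsilon U_0$ adds $\varepsilon I$ to the linear part of (2). So, for all real $\varepsilon$,
$$\Lambda_\infty(\Theta+\varepsilon U_\infty)=\Lambda_\infty(\Theta)+\varepsilon,\qquad\Lambda_0(\Theta+\varepsilon U_0)=\Lambda_0(\Theta)+\varepsilon.\tag{8}$$
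For $\Theta\in\mathcal S$ and small $\varepsilon>0$, both perturbed systems are GAS by (a). Lemma 3 and (8) give $\Lambda_0(\Theta)\le-\varepsilon$ and $\Lambda_\infty(\Theta)\le-\varepsilon$. Lemma 4 then gives (b).

**(b)⇒(c).** By continuity, $a+\mathcal Lw\le-c<0$ on $\mathcal M\times\mathcal S'$ for some compact neighborhood $\mathcal S'$ of $\mathcal S$. On this set, $w$ and its gradient are bounded. The derivatives of $s$ and $\omega$ with respect to $x$ have norm at most $1/|x|$. Thus $V_\Theta$ satisfies the first line of (7) and is $C^1$, also at the origin. Moreover,
$$\nabla V_\Theta^\top\Theta\varphi=2V_\Theta\,(1+|x|)^{p-1}(a+\mathcal Lw),$$
which gives the second line. Lemma 2, applied on $\mathcal S'$, yields (c) and the claims on $V_\Theta$.

**(c)⇒(a).** Take $e=0$.

**The case $\mathcal S=\mathcal I(\delta)$.** The sets $\mathcal I(\delta')$, $\delta'>\delta$, are nested compact neighborhoods of $\mathcal I(\delta)$ whose intersection is $\mathcal I(\delta)$. So every neighborhood of $\mathcal I(\delta)$ contains one of them.

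Evaluating (6) on $\mathcal M\times\mathcal I(\delta)$ shows that (d) implies (b). Conversely, (b) gives $c>0$ with $-c-a-\mathcal Lw>0$ on that set. Apply Fact 2 with the generators $s(1-s)$, $\pm(1-|\omega|^2)$ and $\delta-|\dot x^i-\Theta\Phi_i|^2$. Its hypothesis holds because
$$s(1-s)+(1-|\omega|^2)+\sum_i\big(\delta-|\dot x^i-\Theta\Phi_i|^2\big)$$
has a negative definite quadratic part by Assumption 2. This gives (6). ∎

*Proof of Corollary 1.* For (i), apply Theorem 1 to the compact subset. Strict noise bounds place $\Theta_\star$ in the interior of $\mathcal I(\delta)$.

For (ii), Lemmas 3 and 4 and the implication (b)⇒(c) show that the set in question lies in $\{\Lambda_0=0\}\cup\{\Lambda_\infty=0\}$. These two sets are Borel, since $\Lambda_0$ is continuous and $\Lambda_\infty$ is an infimum of continuous functions. By (8), they meet each line parallel to $U_0$, respectively $U_\infty$, in one point. Both are null by Fubini's theorem. ∎

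### C. Arbitrary libraries and controllers of any degree

When a common Lyapunov function is available, Assumption 3 can be replaced by the growth condition
$$|W(x)\,\partial^\nu k(x)|=o(|\varphi(x)|)\ \text{ as }|x|\to\infty,\quad\text{for every multi-index }\nu\ne0.\tag{9}$$
We pair it with the error-free inequality
$$\nabla V(x)^\top\Theta\varphi(x)\le-\alpha_3(|x|)\quad\forall x.\tag{10}$$

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal S$ be nonempty and compact. Let a controller $k$, a $C^1$ function $V$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ satisfy (3a), and satisfy (10) for all $\Theta$ in a neighborhood of $\mathcal S$.

(i) If (9) holds, then (3b) holds on $\mathcal S$ for some $\alpha_4\in\mathcal K_\infty$.

(ii) If the library is complete and $V$ is a polynomial whose highest-degree form is positive definite, the same holds without (9), with $\alpha_3(r/2)$ in place of $\alpha_3(r)$.

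Conversely, every solution of the program in [1, Theorem 1] satisfies (9), and satisfies (10) on $\bar{\mathcal I}$.

Part (i) therefore recovers [1, Theorem 1] from weaker hypotheses on every compact subset of the interior of $\bar{\mathcal I}$. It does not recover the boundary of $\bar{\mathcal I}$. Part (ii) covers, for example, a quadratic $V$ with a controller of any degree.

*Proof of Theorem 2.* Choose $\varepsilon>0$ such that (10) holds for $\Theta+\Delta$ whenever $\Theta\in\mathcal S$ and $\|\Delta\|\le\varepsilon$. Maximizing over $\Delta$ gives
$$\nabla V(x)^\top\Theta\varphi(x)\le-\alpha_3(|x|)-\varepsilon|\nabla V(x)|\,|\varphi(x)|,\qquad\Theta\in\mathcal S.\tag{11}$$
Fix $\rho>0$. The $o(\cdot)$ terms below refer to $|x|\to\infty$ and are uniform in $|e|\le\rho$ and $\Theta\in\mathcal S$.

In case (i), Taylor's formula and (9) give $|\Psi(x,e)-\varphi(x)|=o(|\varphi(x)|)$. The last term of (11) absorbs this difference for large $|x|$.

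In case (ii), we expand around the measured state $y=x+e$. Completeness gives $|Z(x)-Z(y)|=o(|Z(y)|)$ and $|z_W(x)-z_W(y)|=o(|z_W(y)|)$. Since $|(z\otimes I)u|=|z||u|$ for all vectors $z,u$, it follows that
$$|\Psi(x,e)-\varphi(y)|=o(|\varphi(y)|).$$
By Euler's identity for the highest-degree form of $V$, $|\nabla V(y)|$ is at least a positive multiple of $|y|^{\deg V-1}$ for large $y$. So $|\nabla V(x)-\nabla V(y)|=o(|\nabla V(y)|)$. Using (11) at $y$, we obtain for large $|x|$
$$\nabla V(x)^\top\Theta\Psi(x,e)\le-\alpha_3(|y|)-(\varepsilon-o(1))|\nabla V(y)||\varphi(y)|\le-\alpha_3(|x|/2).$$

Let $\tilde\alpha_3(r)$ be $\alpha_3(r)$ in case (i) and $\alpha_3(r/2)$ in case (ii). Define
$$\alpha_4(\rho):=\rho+\sup\big\{\tilde\alpha_3(|x|)+\nabla V(x)^\top\Theta\Psi(x,\rho v):\ x\in\mathbb R^n,\ |v|\le1,\ \Theta\in\mathcal S\big\}.$$
The expression in braces vanishes at $x=0$. For $\rho$ in a bounded interval, we have shown that it is nonpositive outside a fixed ball. The supremum is therefore a maximum over a fixed compact set, and it is continuous in $\rho$. It is nondecreasing, and it vanishes at $\rho=0$ by (10). Thus $\alpha_4\in\mathcal K_\infty$, which proves (i) and (ii).

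For the converse, put $e=0$ in (4) and use
$$\nabla V^\top\Upsilon E\varphi\le\frac\lambda2|E\varphi|^2+\frac{|\nabla V|^2}{2\lambda}\quad\text{for }\|\Upsilon\|\le1.$$
This gives (10) on $\bar{\mathcal I}$. Next let $\rho(x):=\alpha_4^{-1}(\alpha_3(|x|)/2)$, which tends to infinity with $|x|$. For $x\ne0$ and $|e|\le\rho(x)$, (4) implies
$$\frac\lambda2|E\Psi|^2+\frac{|\nabla V|^2}{2\lambda}<\|\bar\Theta\|\,|\nabla V|\,|\Psi|.$$
In particular, the right side is positive. Keeping one term on the left at a time, we get
$$b_1|\nabla V(x)|\le\lambda(x,e)|\Psi(x,e)|\le b_2|\nabla V(x)|,$$
where $b_1=1/(2\|\bar\Theta\|)$ and $b_2=2\|\bar\Theta\|\|E^{-1}\|^2$.

Apply Lemma 1 to $v\mapsto\lambda(x,\rho(x)v)$ and $v\mapsto\Psi(x,\rho(x)v)$, whose degrees are bounded independently of $x$. For $\nu\neq0$ it yields
$$\lambda(x,0)\,\frac{\rho(x)^{|\nu|}}{\nu!}\,|W(x)\partial^\nu k(x)|\le Cb_2|\nabla V(x)|\le\frac{Cb_2}{b_1}\lambda(x,0)|\varphi(x)|.$$
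Dividing by $\lambda(x,0)\rho(x)^{|\nu|}$ proves (9). ∎

### D. A convex design

Once the error is out of the conditions, the change of variables of [19], [7] applies. We combine it with one multiplier per sample, as in [20]. Fix a polynomial matrix $H$ with $Z(x)=H(x)x$, and an odd integer $p\ge\max\{\deg Z,\deg W+1\}$. Let
$$N_i:=\begin{bmatrix}\dot x^i\\-\Phi_i\end{bmatrix}\begin{bmatrix}\dot x^i\\-\Phi_i\end{bmatrix}^\top-\begin{bmatrix}\delta I&0\\0&0\end{bmatrix}.$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose there are $P\succ0$, a polynomial matrix $Y$ of degree at most $p-1-\deg W$, and SOS polynomials $\sigma_i(x)$ such that
$$\sum_{i=0}^{T-1}\sigma_i(x)N_i-\begin{bmatrix}(1+|x|^{p-1})I&\Gamma(x)^\top\\\Gamma(x)&0\end{bmatrix}\ \text{is SOS},\qquad\Gamma:=\begin{bmatrix}HP\\WY\end{bmatrix}.\tag{12}$$
Then $k(x)=Y(x)P^{-1}x$ makes (1) eISS on all of $\mathcal I(\delta)$, and $V(x)=x^\top P^{-1}x$ satisfies (3) there.

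The matrix in (12) is affine in $(P,Y,\sigma_i)$. Unlike in [1], neither an alternation nor an initial controller is needed.

*Proof of Theorem 3.* For $\Theta\in\mathcal I(\delta)$,
$$[I\ \ \Theta]N_i[I\ \ \Theta]^\top=(\dot x^i-\Theta\Phi_i)(\dot x^i-\Theta\Phi_i)^\top-\delta I\preceq0.$$
So (12) implies $\Theta\Gamma+\Gamma^\top\Theta^\top\preceq-(1+|x|^{p-1})I$. Since $\varphi(x)=\Gamma(x)P^{-1}x$,
$$\nabla V^\top\Theta\varphi\le-(1+|x|^{p-1})\,|P^{-1}x|^2.$$
This gives (7). The degree of $\Psi$ is at most $p$, so Lemma 2 applies. ∎

## V. Examples

All examples are verified analytically. We write $\Delta=\Theta-\Theta_\star$ and denote its columns by $\Delta_j$.

### A. The example of [1], solved convexly

The plant is $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=u$, with $Z=(x_1,x_1^2,x_1^2x_2,x_1x_2^2,x_2^3)$ and $W=1$. Take any cubic controller with nonzero coefficients on $x_2$ and $x_1^3$, such as the one computed in [1]. The entries of $\varphi_1$ and $\varphi_3$ then span all linear and all cubic forms, so Assumption 3 holds.

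For any fixed full-rank regressors $\Phi_i$, program (12) is feasible when $\delta$ is small enough. Take $p=3$, $\sigma_i=b(1+|x|^2)$ with $b>0$, and
$$H=\begin{bmatrix}1&0\\x_1&0\\-x_2^2&x_1^2+x_1x_2\\x_2^2&0\\0&x_2^2\end{bmatrix},\quad P=\begin{bmatrix}2&-2\\-2&4\end{bmatrix},\quad Y^\top=-2\begin{bmatrix}1+2x_1^2+2x_1x_2+x_2^2\\1+|x|^2\end{bmatrix}.$$
Multiply the matrix in (12) by $\left[\begin{smallmatrix}I&\Theta_\star\\0&I\end{smallmatrix}\right]$ on the left and by its transpose on the right. For $\delta=0$, the diagonal blocks become
$$\operatorname{diag}(3+3x_1^2+4x_1x_2+3x_2^2,\ 3+3|x|^2)\quad\text{and}\quad b(1+|x|^2)\sum_i\Phi_i\Phi_i^\top.$$
Both have positive definite Gram matrices in the monomials $(1,x_1,x_2)$. The off-diagonal block $-\Gamma$ has degree two and is independent of $b$. So the full Gram matrix is positive definite for large $b$, and it remains so for small $\delta>0$. The resulting controller is
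$$k(x)=-3x_1-2x_2-5x_1^3-7x_1^2x_2-5x_1x_2^2-2x_2^3.$$

### B. Data for which (6) is feasible and (3) has no solution

Let $n=m=2$ and
$$\dot x=A_0x+|x|^2(x+u),\qquad A_0=\begin{bmatrix}-1&16\\-5/2&-1\end{bmatrix}.$$
Use $Z=(x_1,x_2,x_1^3,x_1^2x_2,x_1x_2^2,x_2^3)$ and $W=[x_1^2I\ \ x_2^2I]^\top$. Let $\delta=9/4$ and $d^i=0$. For a large $R$, take ten samples:

- $u=0$ at $x=(1,0),(R,0),(0,R),(0,2R),(R,R),(R,-R)$;
- each of the inputs $(1,0)$ and $(0,1)$ at $x=(R,0)$ and at $x=(0,R)$.

The constraints $|\Delta\Phi_i|\le3/2$ give $\Delta_j=O(1/R)$ for $j\ne1,3$. They also give $\Delta_3=-\Delta_1/R^2+O(R^{-3})$ and $|\Delta_1+\Delta_3|\le3/2$. Thus $\mathcal I(\delta)$ is bounded, so Assumption 2 holds, and $\mathcal I(\delta)$ lies within $O(1/R)$ of
$$\mathcal S:=\{\Theta:\ |\Delta_1|\le3/2,\ \Delta_j=0\text{ for }j\ge2\}.$$

The controller $k(x)=-2x$ satisfies Assumption 3. On $\mathcal S$, system (2) is $\dot x=Jx-|x|^2x$ with $J=A_0+[\Delta_1\ 0]$. The matrix $J$ has negative trace and positive determinant, so $\Lambda_0<0$. Any quadratic Lyapunov function for $J$ proves GAS, and $\Lambda_\infty=-1$. By Lemma 4 and Theorem 1, (1) is eISS on a neighborhood of $\mathcal S$. For large $R$, this is also a neighborhood of $\mathcal I(\delta)$, so (6) is feasible.

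On the other hand, $\mathcal I(\delta)$ contains the two parameters with $\Delta_1=(0,\pm3/2)$, $\Delta_3=-\Delta_1/R^2$ and all other columns zero. For any $C^1$ feedback, the linearizations of these two closed loops at the origin are
$$\begin{bmatrix}-1&16\\-1&-1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-1&16\\-4&-1\end{bmatrix}.$$
Follow the first closed loop for time $\pi/8$ and the second for time $\pi/16$. The resulting map has derivative $-\exp(-3\pi/16)\operatorname{diag}(1/2,2)$ at the origin. Since $3\pi/16<\log2$, the origin is an unstable fixed point of this map. A common $V$ satisfying (3) would make it stable.

Hence no $C^1$ feedback admits a single $V$ satisfying (3) on $\mathcal I(\delta)$, and the program of [1] is infeasible in every degree.

### C. Assumption 3 cannot be omitted

Let $\dot x=u$ in $\mathbb R^2$, with $Z=x$, $W=I$ and
$$k(x)=\big(-x_1+x_1^4x_2^2,\ \ -x_2-x_1^4(x_2+x_2^3)\big).$$
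Set $V=|x_1|+|x_2|$ and $q=x_1^4(|x_2|+|x_2|^3)\ge2x_1^4x_2^2$. Then $|\varphi|\le3(V+q/2)$. For $\|\Delta\|\le1/5$, even if $\Delta$ varies in time, solutions of (2) satisfy, almost everywhere,
$$\dot V\le-(V+q/2)+\sqrt2\,|\varphi|/5\le-(1-3\sqrt2/5)\,V.$$
So (a) holds for $\mathcal S=\{\Theta_\star\}$. By the converse theorem of [21], a smooth common Lyapunov function exists as well.

Now fix $\varepsilon>0$. Let $e_1=0$ and $e_2=\varsigma-x_2$, where $\varsigma\in\{\pm\varepsilon\}$. The actual closed loop becomes
$$\dot x_1=-x_1+\varepsilon^2x_1^4,\qquad\dot x_2=-\varsigma\big(1+(1+\varepsilon^2)x_1^4\big).$$
Start at $x_2=0$ and reverse $\varsigma$ each time $x_2$ reaches $-\varsigma$. Reversals do not accumulate while $x_1$ is bounded, and $|e|\le2\varepsilon$. If $x_1(0)^3>\varepsilon^{-2}$, the state escapes in finite time. So Theorem 1 fails without Assumption 3, and Theorem 2(i) fails without (9).

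### D. The neighborhood cannot be omitted

Let $\dot x=x^3+u$, $Z=(x,x^3)$, $W=1$ and $k(x)=-x-x^3$, so that Assumption 3 holds. Sample at $(x,u)=(1,0),(2,0),(0,1)$ with noise $\sqrt\delta,-\sqrt\delta,\sqrt\delta$, where $\delta<1/9$. On $\mathcal I(\delta)$,
$$\Delta_1+\Delta_2\in[0,2\sqrt\delta],\qquad2\Delta_1+8\Delta_2\in[-2\sqrt\delta,0],\qquad\Delta_3\in[0,2\sqrt\delta].$$
Hence $\Delta_2\le0\le\Delta_3$ and $\Delta_1\le3\sqrt\delta<1$. Every consistent closed loop
$$\dot x=(\Delta_1-1-\Delta_3)x+(\Delta_2-\Delta_3)x^3$$
is therefore GAS. However, with the constant error $e=-\varepsilon<0$, the actual closed loop is
$$\dot x=3\varepsilon x^2-(1+3\varepsilon^2)x+\varepsilon+\varepsilon^3,$$
which escapes from large initial states.

## VI. Conclusion

Under a span condition, a polynomial controller that stabilizes every system near the data-consistent set also achieves exponential ISS with linear gain with respect to measurement errors. For full-rank data, an error-free SOS program characterizes this property exactly. For arbitrary libraries, a growth condition replaces the error variable of [1] in the interior of the uncertainty set, and a sufficient convex program performs the design. We leave open whether the joint search for a static controller and its certificate can be made both convex and exact.
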